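\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,mathrsfs,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tp}{^{\top}}
\newcommand{\inv}{^{-1}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\begin{document}

\title{Jointly Minimal Spectral Factors of Discrete-Time Rational Spectral Densities}
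\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Given real rational $m\times m$ spectral densities $\Phi_1,\dots,\Phi_k$, we look for spectral factors $W_i$ with common dynamics of least order, that is, such that $[W_1\mid\cdots\mid W_k]$ has least McMillan degree. Unstable and improper factors are allowed, and nothing is assumed on the ranks, poles or zeros of the densities. We compute the optimum, show that minimal spectral factors attain it, and parametrize all optimal choices of full-column-rank factors by common invariant subspaces and all-pass divisors. The classical extremal factors can miss the optimum by an arbitrarily large ratio. As a consequence, we find the least degree of a triangular spectral factor of a density of full normal rank and degree $2n$; it is at most $mn$, and this bound is sharp. We also prove that every rational spectral density has a minimal spectral factor whose first $j$ rows have the least possible degree for all $j$ at once.
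\end{abstract}

\section{Introduction and problem definition}

Spectral factorization turns the spectrum of a stationary process into a dynamical model, and much of filtering, stochastic realization and optimal control rests on it \cite{AM-79,LP-15,Willems}. A rational spectral density $\Phi$ has spectral factors of half its McMillan degree, and none of lower degree \cite{Youla,BF-2016}. These minimal factors were classified under various hypotheses in \cite{FMP-93,PP-94,PR-02,FP-18}, among other works. Baggio and Ferrante \cite{BF-par} proved, for every discrete-time rational density, that they are the products of the outer factor and the left all-pass divisors of the \emph{conjugate phase function}.

The set described in \cite{BF-par} has four extremal elements, each causal or anticausal. Between them lie factors with poles on both sides of the unit circle. For a single process these save no states, since they have the same degree as the outer factor. We ask whether they save states when several processes are modelled together.

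\smallskip
\noindent\emph{Problem.} Given $m\times m$ spectral densities $\Phi_1,\dots,\Phi_k$, find the least McMillan degree $\nu$ of
\[
W=[W_1\mid\cdots\mid W_k],\qquad W_iW_i^*=\Phi_i,
\]
and describe the spectral factors that attain it.
\smallskip

For proper $W$, the degree is the least size of $A$ in a representation $W_i=C(zI-A)\inv B_i+D_i$ with one pair $(A,C)$. A pole at infinity is counted like any other. Thus $\nu$ is the least order of a model of $y_1+\dots+y_k$ in which the uncorrelated summands $y_i$ have prescribed spectra and separate noise inputs. The least degree of a triangular spectral factor of a single density is a special case. Such factors are the starting point of the factorization method in \cite{EMS}.

We solve the problem for arbitrary real rational densities. Theorem~\ref{thm:degree} shows that the optimum is attained with every $W_i$ minimal, and that
\begin{equation}\label{eq:formula}
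\nu=\frac1{2d}\,\delta_M\big(X_1\otimes\Phi_1+\dots+X_k\otimes\Phi_k\big)
\end{equation}
for generic real $d\times d$ matrices $X_i$ with $d\ge\max(1,m-1)$. Scalar weights suffice for two densities, for two channels, and for densities of rank one, but not in general. Theorem~\ref{thm:param} parametrizes all optimal choices of full-column-rank factors, and so carries the description of \cite{BF-par} from one density to a family. The intermediate factors are indispensable: in the example of Section~\ref{sec:example} we have $\nu=2$, while every choice of extremal factors has degree at least $m$.

Theorem~\ref{thm:nested} treats the companion problem in which the processes are subvectors, rather than summands, of a given process. One factor can always be made minimal for all members of a nested family of subvectors, and no other family has this property. Here too, poles on both sides of the circle may be unavoidable.

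We are not aware of earlier work on these problems. A related observation, that a noncausal Cholesky factor can be sparser than every causal spectral factor, appears in \cite{AP-26}. Our algebraic tools come from the theory of noncommutative rank \cite{FR,IQS,DM-17}. In particular, Part III of the proof of Theorem~\ref{thm:degree} adapts the duality argument for degrees of minors of symbolic matrices due to Hirai \cite{Hirai} and to Hirai, Iwamasa, Oki and Soma \cite{HIOS}, which goes back to Murota's combinatorial relaxation \cite{Murota}. That duality is not claimed as new. What we add is that its optimal solutions are realized by minimal spectral factors, together with the resulting parametrization and degree bounds.

{\noindent\bfseries Paper structure.} Section II fixes the terminology and gives three lemmas. Section III contains the three theorems. Section IV treats triangular factors, the cost of causality and convex families. Examples are worked out in Section V, and Section VI closes the paper.

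{\noindent\bfseries Notation.} The open unit disc, the unit circle and the exterior $\{|z|>1\}\cup\{\infty\}$ are $\D$, $\T$ and $\E$. All rational matrices have real coefficients. We write $G^*(z):=G\tp(1/z)$ and $G^{-*}:=(G^*)\inv$, and $G^{-L}$ is a left inverse of $G$. The degree of the pole of $G$ at $a$ is $\delta(G;a)$, its sum over $a\in\Omega$ is $\delta(G;\Omega)$, and its sum over $\C\cup\{\infty\}$ is the McMillan degree $\delta_M(G)$. The ring of real rational functions with no poles in $\D$ is $\cR$. For $\cR$-modules $B\subseteq A$ we put $[A:B]:=\dim_\R(A/B)$. The standard basis vectors are $e_j$, and $\one$ is a vector of ones. \emph{Generic} means outside the zero set of a nonzero polynomial.

\section{Background definitions and results}

\begin{Definition}
A \emph{spectral density} is a nonzero $\Phi=\Phi^*\in\R(z)^{m\times m}$ that is positive semidefinite on $\T$ away from its poles. If $r$ is its normal rank, a \emph{spectral factor} of $\Phi$ is a matrix $W\in\R(z)^{m\times r}$ with $WW^*=\Phi$. It is \emph{minimal} if $\delta_M(W)=\frac12\delta_M(\Phi)$.
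\end{Definition}

\begin{Definition}
A square rational matrix $U$ is \emph{all-pass} if $UU^*=I$. An all-pass $U$ is a \emph{left all-pass divisor} of an all-pass $T$ if $\delta_M(U)+\delta_M(U\inv T)=\delta_M(T)$.
\end{Definition}

Every spectral density has a minimal spectral factor that is analytic in $\E$ together with a left inverse (the \emph{outer} factor), and one with the same property in $\D$ (the \emph{conjugate outer} factor) \cite{BF-2016}. More generally, a minimal factor is \emph{extremal} if its poles off $\T$ lie on one side of $\T$, and its zeros off $\T$ lie on one side of $\T$. Two spectral factors of the same density differ by an all-pass right multiplier. An all-pass matrix and its inverse have no poles on $\T$.

\begin{Definition}
Let $\Phi_1,\dots,\Phi_k$ be $m\times m$ spectral densities of normal ranks $r_1,\dots,r_k$. A \emph{joint factor} is a matrix $[W_1\mid\cdots\mid W_k]$ in which $W_i$ is a spectral factor of $\Phi_i$. The least McMillan degree of a joint factor is denoted by $\nu$, and a joint factor of degree $\nu$ is \emph{jointly minimal}. For a tuple $X=(X_1,\dots,X_k)$ of real $d\times d$ matrices, $d\geq1$, we put
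\[
\Phi_X:=X_1\otimes\Phi_1+\dots+X_k\otimes\Phi_k .
\]
\end{Definition}

We use the following standard facts \cite{Kailath,BGKR}. The number $\delta(G;a)$ is the largest order of the pole at $a$ among the minors of $G$ of all sizes. It is also the rank of the block Hankel matrix formed from the polar part of $G$ at $a$. Hence it is subadditive under sums and products, and it does not increase on passing to a submatrix. Moreover, $\delta_M(G\inv)=\delta_M(G)$ for nonsingular $G$.

The ring $\cR$ is a principal ideal domain. A \emph{lattice} is a module $G\cR^m$ with $G\in\R(z)^{m\times m}$ nonsingular. Every $\cR$-module lying between two lattices is a lattice. If $G$ is nonsingular with entries in $\cR$, then $[\cR^m:G\cR^m]$ is the number of zeros of $\det G$ in $\D$. For every $G\in\R(z)^{m\times p}$, the Smith--McMillan form over $\cR$ gives
\begin{equation}\label{eq:index}
\delta(G;\D)=[\cR^m+G\cR^p:\cR^m]=\big[\cR^p:\{v\in\cR^p: Gv\in\cR^m\}\big].
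\end{equation}
Since $\delta(G;\E)=\delta(G^*;\D)$, this formula also counts the poles in $\E$.

The next two lemmas are known, and we include their short proofs. The second is a rational form of the Beurling--Lax theorem.

\begin{Lemma}\label{lem:circle}
For every rational matrix $G$ and every $a\in\T$, $\delta(GG^*;a)=2\delta(G;a)$.
\end{Lemma}
\begin{proof}
We have $\delta(G^*;a)=\delta(G;\bar a)=\delta(G;a)$, so subadditivity gives ``$\le$''. On $\T$, by the Cauchy--Binet formula, a principal minor of $GG^*$ is the sum of the squared moduli of the minors of $G$ on the same rows. This gives ``$\ge$''.
\end{proof}

\begin{Lemma}\label{lem:allpass}
Every lattice $L\subset\R(z)^r$ equals $U\cR^r$ for some all-pass $U$.
\end{Lemma}
\begin{proof}
Write $L=G\cR^r$ and let $S$ be the conjugate outer factor of $G\inv G^{-*}$. Then $S\cR^r=\cR^r$, and $U:=GS$ is all-pass.
\end{proof}

The third lemma collects what we need on linear spaces of constant matrices.

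\begin{Lemma}\label{lem:hall}
Let $\F$ be $\R$ or $\C$, and let $M_1,\dots,M_k\in\F^{s\times m}$, $s\le m$, satisfy
\begin{equation}\label{eq:hall}
\dim(\cY M_1+\dots+\cY M_k)\ge\dim\cY\qquad\text{for every subspace }\cY\subseteq\F^{1\times s}.
\end{equation}
Then $\sum_iX_i\otimes M_i$ has full row rank for generic real $d\times d$ matrices $X_i$ in each of the following cases: (a) $d\ge m-1$; (b) $k\le2$; (c) every $M_i$ has rank at most one.
\end{Lemma}
\begin{proof}
The function $f(\cY):=\dim\sum_i\cY M_i-\dim\cY$ satisfies $f(\cY\cap\cY')+f(\cY+\cY')\le f(\cY)+f(\cY')$. Taking $\cY'=\overline{\cY}$ shows that \eqref{eq:hall} over $\R$ implies \eqref{eq:hall} over $\C$. So let $\F=\C$. It is enough to find one complex tuple $X$ that gives full row rank, because some maximal minor is then a nonzero polynomial in $X$.

(a) For $s=m$, condition \eqref{eq:hall} holds if and only if $\sum_i x_iM_i$ is invertible over the free skew field \cite{FR}. In that case $\sum_iX_i\otimes M_i$ is invertible for some matrices $X_i$ of any prescribed size $d\ge m-1$ \cite[Theorem 1.8 and Proposition 1.12]{DM-17}; the case $m=1$ is trivial. For $s<m$, border each $M_i$ with $m-s$ zero rows and add to the family all matrices $e_je_l\tp$ with $j>s$. The new square family satisfies \eqref{eq:hall}. An invertible matrix built from it contains $\sum_iX_i\otimes M_i$ as a subset of its rows.

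In the other two cases it suffices to find scalars $x_i$ and take $X_i=x_iI_d$.

(b) If $x_1M_1+x_2M_2$ never has full row rank, its Kronecker canonical form has a block with one more row than columns. The rows of this block violate \eqref{eq:hall}. For $k=1$ take $M_2=0$.

(c) This is due to Lov\'asz \cite{Lovasz}. Write $M_i=u_iv_i\tp$. If some set $J$ of $s$ indices makes both $\{u_i\}_{i\in J}$ and $\{v_i\}_{i\in J}$ independent, then $\sum_{i\in J}M_i$ has rank $s$. Otherwise the matroid intersection theorem gives a set $J$ with $\rank\{u_i\}_{i\notin J}+\rank\{v_i\}_{i\in J}<s$. The annihilator of $\{u_i\}_{i\notin J}$ then violates \eqref{eq:hall}.
\end{proof}

Finally, we introduce the object that records the poles of a joint factor on the two sides of $\T$.

\begin{Definition}
A \emph{cover} of $\Phi_1,\dots,\Phi_k$ is a pair of lattices $(Q,P)$ such that
\[
Q\subseteq\cR^m\subseteq P,\qquad \Phi_iQ\subseteq P\quad(i=1,\dots,k).
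\]
Its \emph{size} is $[P:Q]$. The least size is denoted by $\mu$, and a cover of size $\mu$ is \emph{optimal}. A matrix $W\in\R(z)^{m\times p}$ \emph{fits} the cover if $W\cR^p\subseteq P$ and $W^*Q\subseteq\cR^p$.
\end{Definition}

Write $P=E\inv\cR^m$ and $Q=F\cR^m$. Then $(Q,P)$ is a cover exactly when $E$, $F$ and all $E\Phi_iF$ have entries in $\cR$, and its size is the number of zeros of $\det(EF)$ in $\D$. We call $(E,F)$ \emph{denominators} of the cover. The map $(E,F)\mapsto(F\tp,E\tp)$ gives a bijection from the covers of the $\Phi_i$ to those of the $\Phi_i\tp$. It preserves size and reverses inclusion.

\section{Main results}

\begin{Theorem}\label{thm:degree}
Let $\Phi_1,\dots,\Phi_k\in\R(z)^{m\times m}$ be spectral densities of normal ranks $r_1,\dots,r_k$.
\begin{enumerate}
\item There is a jointly minimal factor in which every $W_i$ is a minimal spectral factor of $\Phi_i$. No degree below $\nu$ is obtained by allowing the solutions of $W_iW_i^*=\Phi_i$ to have more than $r_i$ columns.
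\item For every tuple $X$ of real $d\times d$ matrices, $\delta_M(\Phi_X)\le 2d\nu$. Equality holds for generic $X$ if $d\ge m-1$. It holds for generic $X$ of every size, including $d=1$, if $k\le2$, or $m\le 2$, or $r_1=\dots=r_k=1$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Put $c:=\frac12\delta(\Phi_1+\dots+\Phi_k;\T)$. The argument has three parts.
\begin{enumerate}[I.]
\item Every choice of factors, of any width, has degree at least $\mu+c$.
\item Every cover is fitted by minimal spectral factors, so that $\nu=\mu+c$.
\item The degree of $\Phi_X$ is at most $2d(\mu+c)$, with generic equality in the stated cases.
\end{enumerate}

\emph{Part I.} Let $W=[W_1\mid\cdots\mid W_k]$ have $p$ columns in all, with $W_iW_i^*=\Phi_i$. Define the lattices
\[
P_W:=\cR^m+W\cR^p,\qquad Q_W:=\{u\in\cR^m:W^*u\in\cR^p\}.
\]
If $u\in Q_W$, then $\Phi_iu=W_i(W_i^*u)\in P_W$, so $(Q_W,P_W)$ is a cover. By \eqref{eq:index}, $\delta(W;\D)=[P_W:\cR^m]$ and $\delta(W;\E)=[\cR^m:Q_W]$. By Lemma~\ref{lem:circle}, $\delta(W;\T)=c$. Therefore
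\begin{equation}\label{eq:lower}
\delta_M(W)=[P_W:Q_W]+c\ge\mu+c .
\end{equation}
The matrix $W$ fits a cover $(Q,P)$ if and only if each $W_i$ does, and this is equivalent to $Q\subseteq Q_W$ and $P_W\subseteq P$. Hence equality holds in \eqref{eq:lower} if and only if all the $W_i$ fit one optimal cover. That cover must then be $(Q_W,P_W)$.

\emph{Part II.} Fix a cover $(Q,P)$ and an index $i$. Let $V$ be the outer factor of $\Phi_i$ and let $r:=r_i$. Consider the lattices
\[
L_0:=\{v\in\cR^r:Vv\in\cR^m\}\ \subseteq\ L:=\{v\in\cR^r:Vv\in P\}.
\]
By Lemma~\ref{lem:allpass}, $L=U\cR^r$ with $U$ all-pass. Put $W_i:=VU$.

We first check that $W_i$ fits the cover. Clearly $W_i\cR^r=VL\subseteq P$. Let $u\in Q$. The entries of $V^*$ belong to $\cR$ and $V(V^*u)=\Phi_iu\in P$, so $V^*u\in L$. Thus $W_i^*u=U\inv V^*u\in\cR^r$.

Next we check that $W_i$ is minimal. By \eqref{eq:index},
\[
\delta(W_i;\D)=[L:L_0],\qquad
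\delta(W_i;\E)=\delta(U\inv V^*;\D)\le\delta(U\inv;\D)=[\cR^r:L].
\]
The sum of these two degrees is at most $[\cR^r:L_0]=\delta(V;\D)$. On $\T$ the degrees of $W_i$ and $V$ agree. So $\delta_M(W_i)\le\delta_M(V)$, and $W_i$ is minimal.

Applying this construction to an optimal cover, for every $i$, proves statement 1) and
\begin{equation}\label{eq:numu}
\nu=\mu+c .
\end{equation}

\emph{Part III.} A hat will denote the $d$-fold direct sum of a lattice or of a matrix, so that $\hat E=I_d\otimes E$. We proceed in three steps.

1) \emph{Upper bounds.} Let $(Q,P)$ be any cover, and consider the $\R$-linear map
\[
h_X:\cR^{dm}\to\R(z)^{dm}/\cR^{dm},\qquad u\mapsto\Phi_Xu+\cR^{dm}.
\]
Its rank is $\delta(\Phi_X;\D)$. It sends $\hat Q$, of codimension $d[\cR^m:Q]$, into $\hat P/\cR^{dm}$, of dimension $d[P:\cR^m]$. Hence
\begin{equation}\label{eq:weak}
\delta(\Phi_X;\D)\le d\,[P:Q].
\end{equation}
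Equality holds if and only if $h_X(\hat Q)=\hat P/\cR^{dm}$ and the preimage of this space is $\hat Q$, that is,
\begin{equation}\label{eq:tight}
\hat P=\cR^{dm}+\Phi_X\hat Q,\qquad \hat Q=\{u\in\cR^{dm}:\Phi_Xu\in\hat P\}.
\end{equation}
In particular $\delta(\Phi_X;\D)\le d\mu$. Since $(\Phi_X)^*=\Phi_{X\tp}$, where $X\tp:=(X_1\tp,\dots,X_k\tp)$, we also have $\delta(\Phi_X;\E)=\delta(\Phi_{X\tp};\D)\le d\mu$.

For the circle, take a joint factor $W$ and put $G:=[\hat W_1\mid\cdots\mid\hat W_k]$. This is $\hat W$ with its columns permuted, and
\[
\Phi_X=G\,\diag(X_1\otimes I_{r_1},\dots,X_k\otimes I_{r_k})\,G^*.
\]
So $\delta(\Phi_X;\T)\le2dc$, with equality when all $X_i=I_d$. Only finitely many points $a$ can be poles of $\Phi_X$, and each $\delta(\Phi_X;a)$ is the rank of a matrix that depends linearly on $X$. Thus $\delta(\Phi_X;\T)=2dc$ for generic $X$.

Adding the three bounds gives $\delta_M(\Phi_X)\le2d\nu$. It remains to show that, in the stated cases, a fixed optimal cover satisfies \eqref{eq:tight} for generic $X$.

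2) \emph{A consequence of optimality.} Let $(E,F)$ be denominators of an optimal cover $(Q,P)$. Put $N_i:=E\Phi_iF$ and $N_X:=\sum_iX_i\otimes N_i=\hat E\Phi_X\hat F$.

Let $a\in\D$ be a zero of $\det E$. Take $\F=\R$ if $a$ is real and $\F=\C$ otherwise, so that evaluation at $a$ maps $\cR^m$ onto $\F^m$. Given a subspace $\cY\subseteq\F^{1\times m}$ with $\cY E(a)=0$, put $\cZ:=\sum_i\cY N_i(a)$ and
\[
P':=E\inv\{v\in\cR^m:\cY v(a)=0\},\qquad Q':=F\{v\in\cR^m:\cZ v(a)=0\}.
\]
We have $\cR^m\subseteq P'$ because $\cY E(a)=0$, and $\Phi_iQ'\subseteq P'$ because $\Phi_iFv=E\inv N_iv$. So $(Q',P')$ is a cover. Its size is $\mu-\dim_\R\cY+\dim_\R\cZ$, and therefore $\dim\cZ\ge\dim\cY$.

Let the rows of $Y$ be a basis of the left kernel of $E(a)$. We have just shown that the matrices $M_i:=YN_i(a)$ satisfy \eqref{eq:hall}. Also $\rank M_i\le r_i$. In each of the stated cases, Lemma~\ref{lem:hall} shows that $\hat YN_X(a)$ has full row rank for generic $X$. The rows of $\hat Y$ span the left kernel of $\hat E(a)$, so $[\hat E(a)\mid N_X(a)]$ has full row rank too.

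The same reasoning applies to the optimal cover of the $\Phi_i\tp$ with denominators $(F\tp,E\tp)$, and to the tuple $X\tp$. Since $\det E$ and $\det F$ have finitely many zeros, for generic $X$ both matrices
\begin{equation}\label{eq:coprime}
[\hat E\mid N_X],\qquad\begin{bmatrix}\hat F\\N_X\end{bmatrix}
\end{equation}
have rank $dm$ at every point of $\D$.

3) \emph{Conclusion.} By the Smith form over $\cR$, the first matrix in \eqref{eq:coprime} has a right inverse over $\cR$, and the second has a left inverse over $\cR$. The first fact gives $\hat E\cR^{dm}+N_X\cR^{dm}=\cR^{dm}$. Multiplication by $\hat E\inv$ yields the first identity in \eqref{eq:tight}.

Now let $u\in\cR^{dm}$ and $\Phi_Xu\in\hat P$, and put $v:=\hat F\inv u$. Both $\hat Fv=u$ and $N_Xv=\hat E\Phi_Xu$ belong to $\cR^{dm}$. The left inverse gives $v\in\cR^{dm}$, that is, $u\in\hat Q$. The opposite inclusion holds for every cover, so the second identity in \eqref{eq:tight} follows.
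\end{proof}

By \cite[Theorem 1]{BF-par}, statement 1) means that the search for an optimum may be confined to the left all-pass divisors of the $k$ conjugate phase functions. These divisors cannot be chosen independently, and there may also be optimal choices outside this set. To describe all of them, we first describe the optimal covers. Fix a tuple $X$ with $\delta_M(\Phi_X)=2d\nu$.

\begin{Lemma}\label{lem:extreme}
There are optimal covers $(Q_0,P_0)$ and $(Q_1,P_1)$ such that every optimal cover satisfies $Q_0\subseteq Q\subseteq Q_1$ and $P_0\subseteq P\subseteq P_1$. Put $\cX:=Q_1/Q_0$ and $\cX':=P_1/P_0$, and let $H_i:\cX\to\cX'$ be the map induced by $\Phi_i$. Then $H_X:=\sum_iX_i\otimes H_i$ is invertible.
\end{Lemma}
\begin{proof}
If $(Q,P)$ and $(Q',P')$ are optimal covers, then $(Q\cap Q',P\cap P')$ and $(Q+Q',P+P')$ are covers. Their sizes add up to $2\mu$, so both are optimal. Choose an optimal cover $(Q_0,P_0)$ with $[P_0:\cR^m]$ least. Intersecting it with another optimal cover leaves $P_0$ unchanged. It leaves $Q_0$ unchanged too, because the size stays $\mu$. The cover $(Q_1,P_1)$ is obtained in the same way, using sums.

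These two covers have equal size, so $\dim\cX=\dim\cX'$. By the choice of $X$, the three bounds in step 1) of Part III are equalities. Hence every optimal cover satisfies \eqref{eq:tight}. The second identity in \eqref{eq:tight}, applied to $(Q_0,P_0)$, shows that $H_X$ is injective.
\end{proof}

Let $K_{st}:\cX'\to\cX$, $1\le s,t\le d$, be the blocks of $H_X\inv$, and let $Z:\cX\to\cX$ be multiplication by $z$. The real vector space $\cX$ has dimension at most $\nu$. Define
\[
\mathscr S:=\{\text{subspaces of }\cX\text{ invariant under }Z\text{ and under all }K_{st}H_i\}.
\]
The $Z$-invariant subspaces are the $\cR$-submodules of $\cX$, because a polynomial without zeros in $\D$ acts invertibly on this finite-dimensional space. For such a subspace $\cS$, let $Q_\cS$ be its preimage in $Q_1$ and put $P_\cS:=\cR^m+\sum_i\Phi_iQ_\cS$. Then $(Q_\cS,P_\cS)$ is a cover.

Choose denominators $(E,F)$ of this cover. Let $G_i$ be the outer factor of $F^*\Phi_iF$, and let $\overline G_i$ be the conjugate outer factor of $E\Phi_iE^*$. Put
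\[
V_i^\cS:=F^{-*}G_i,\qquad \overline V_i^\cS:=E\inv\overline G_i,\qquad T_i^\cS:=(V_i^\cS)^{-L}\,\overline V_i^\cS .
\]
The first two matrices are spectral factors of $\Phi_i$. The third is all-pass, and plays the role of a conjugate phase function relative to the cover.

\begin{Theorem}\label{thm:param}
Let $\Phi_1,\dots,\Phi_k\in\R(z)^{m\times m}$ be spectral densities. Their jointly minimal factors are exactly the matrices
\[
W=[V_1^\cS U_1\mid\cdots\mid V_k^\cS U_k],
\]
where $\cS\in\mathscr S$ and each $U_i$ is a left all-pass divisor of $T_i^\cS$. The parameters $\cS,U_1,\dots,U_k$ are determined by $W$.
\end{Theorem}

\begin{proof}
By Part I above and \eqref{eq:numu}, a joint factor is jointly minimal if and only if all its blocks fit one optimal cover, and this cover is then unique. It is therefore enough to prove the following two claims.

1) \emph{The map $\cS\mapsto(Q_\cS,P_\cS)$ is a bijection from $\mathscr S$ onto the optimal covers.} The map is clearly injective. An optimal cover satisfies $P=\cR^m+\sum_i\Phi_iQ$, since otherwise $P$ could be reduced. By Lemma~\ref{lem:extreme}, it equals $(Q_\cS,P_\cS)$ for some $Z$-invariant $\cS$.

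For any $Z$-invariant $\cS$, put $\cS':=\sum_iH_i\cS=P_\cS/P_0$. The size of $(Q_\cS,P_\cS)$ is $\mu+\dim\cS'-\dim\cS$. The invertible map $H_X$ sends $\R^d\otimes\cS$ into $\R^d\otimes\cS'$. So the cover is optimal if and only if $H_X\inv(\R^d\otimes\cS')\subseteq\R^d\otimes\cS$. This says that $K_{st}H_i\cS\subseteq\cS$ for all $s,t,i$.

2) \emph{For all-pass $U$, the factor $V_i^\cS U$ fits $(Q_\cS,P_\cS)$ if and only if $U$ is a left all-pass divisor of $T:=T_i^\cS$.} Call an all-pass matrix stable if it has no poles in $\E$. The factor $W_i:=V_i^\cS U$ fits the cover if and only if $F^*W_i$ has no poles in $\E$ and $EW_i$ has none in $\D$. We have
\[
F^*W_i=G_iU,\qquad EW_i=\overline G_i\,T\inv U=\overline G_i\,(U\inv T)^*.
\]
The matrices $G_i$ and $\overline G_i$ are analytic, with analytic left inverses, in $\E$ and $\D$ respectively. So $W_i$ fits the cover if and only if $U$ and $U\inv T$ are both stable. By Part II above, some $U$ has this property, and therefore $T$ is stable.

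If $U$ is stable, then $U\inv=U^*$ has entries in $\cR$. By \eqref{eq:index}, $\delta_M(U)$ is then the number of zeros of $\det U\inv$ in $\D$. Thus degrees add in a product of stable all-pass matrices, which proves ``only if''. Conversely, let $U$ be a left all-pass divisor of $T$. The inequalities $\delta(T;a)\le\delta(U;a)+\delta(U\inv T;a)$ sum to an equality, so each of them is an equality. Taking $a\in\E$ shows that $U$ and $U\inv T$ are stable.
\end{proof}

For $k=1$ one may take $d=1$ and $X_1=1$. Then $K_{11}H_1=I$, and $\mathscr S$ consists of the invariant subspaces of the single map $Z$. Theorem~\ref{thm:param} then describes the set of \cite{BF-par} by choosing first the poles and then the zeros, in the manner of \cite{PP-94,FP-18}.

\begin{Remark}
The cover $(Q_0,P_0)$ can be found by an analogue of the Wong sequences of \cite{IQS}. Start from $P=\cR^m$ and repeat two operations. First, let $Q$ be generated by the $m$-dimensional blocks of all $u\in\cR^{dm}$ with $\Phi_Xu\in\hat P$. Second, replace $P$ by $\cR^m+\sum_i\Phi_iQ$. The iterates increase and, by \eqref{eq:tight}, stay inside $(Q_0,P_0)$. So $P$ changes at most $\mu$ times. The limit is a cover that satisfies the second identity in \eqref{eq:tight}. It satisfies the first as well, because $\hat P\subseteq\hat P_0\subseteq\cR^{dm}+\Phi_X\cR^{dm}$. Equality in \eqref{eq:weak} shows that it is optimal, so it is $(Q_0,P_0)$. The transposed family yields $(Q_1,P_1)$.
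\end{Remark}

We now pass from blocks of columns to sets of rows. For $J\subseteq\{1,\dots,m\}$, let $W_J$ consist of the rows of $W$ indexed by $J$, and let $\Phi_{JJ}$ be the corresponding principal submatrix of $\Phi$. If $WW^*=\Phi$, then $W_JW_J^*=\Phi_{JJ}$, so $\delta_M(W_J)\ge\frac12\delta_M(\Phi_{JJ})$.

\begin{Theorem}\label{thm:nested}
For a family $\mathscr J$ of nonempty subsets of $\{1,\dots,m\}$, the following are equivalent.
\begin{enumerate}
\item Every spectral density $\Phi\in\R(z)^{m\times m}$ has a minimal spectral factor $W$ such that $\delta_M(W_J)=\frac12\delta_M(\Phi_{JJ})$ for all $J\in\mathscr J$.
\item $\mathscr J$ is totally ordered by inclusion.
\end{enumerate}
\end{Theorem}

\begin{proof}
Suppose that 2) fails. Take $J,J'\in\mathscr J$, $i\in J\setminus J'$ and $j\in J'\setminus J$, and let $\Phi:=2I+z\inv e_ie_j\tp+ze_je_i\tp$. Both $\Phi_{JJ}$ and $\Phi_{J'J'}$ are constant. Under 1), rows $i$ and $j$ of $W$ would be constant, which contradicts $\Phi_{ij}=z\inv$.

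Now assume 2). After reordering the indices, it suffices to treat the sets $J=\{1,\dots,j\}$, $j=1,\dots,m$. Let $V\in\R(z)^{m\times r}$ be the outer factor of $\Phi$, and let $V_{(j)}$ consist of its first $j$ rows. Define
\[
\cN_j:=V_{(j)}^*\cR^j,\qquad \cM_j:=\{v\in\cR^r:V_{(j)}v\in\cR^j\},\qquad\cM_0:=\cR^r .
\]
The modules $\cN_j$ increase to $\cN_m=\cR^r$, and the lattices $\cM_j$ decrease. Put
\[
L:=\sum_{l=1}^m\cN_l\cap\cM_{l-1}.
\]
Since $\cM_{m-1}\subseteq L\subseteq\cR^r$, this is a lattice. Write $L=U\cR^r$ with $U$ all-pass, and put $W:=VU$.

Fix $j$ and let $J=\{1,\dots,j\}$. Formula \eqref{eq:index} gives
\begin{gather*}
\delta(W_J;\D)=[L:L\cap\cM_j],\qquad \delta(W_J;\E)=[L+\cN_j:L]=[\cN_j:L\cap\cN_j],\\
\delta(\Phi_{JJ};\D)=[\cN_j:\cN_j\cap\cM_j].
\end{gather*}
The summands of $L$ with $l\le j$ lie in $\cN_j$, and the others lie in $\cM_j$. Hence $L=(L\cap\cN_j)+(L\cap\cM_j)$. Moreover $\cN_j\cap\cM_j\subseteq\cN_j\cap\cM_{j-1}\subseteq L$. It follows that
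\[
[L:L\cap\cM_j]=[L\cap\cN_j:\cN_j\cap\cM_j],
\]
and so $\delta(W_J;\D)+\delta(W_J;\E)=\delta(\Phi_{JJ};\D)$. Now $\delta(\Phi_{JJ};\D)=\delta(\Phi_{JJ};\E)$, and $\delta(W_J;\T)=\frac12\delta(\Phi_{JJ};\T)$ by Lemma~\ref{lem:circle}. Thus $\delta_M(W_J)=\frac12\delta_M(\Phi_{JJ})$. The case $j=m$ shows that $W$ is minimal.
\end{proof}

\section{Triangular factors and other consequences}

Let $\Phi$ be an $m\times m$ spectral density of normal rank $m$, and fix positive block sizes with $m_1+\dots+m_k=m$. Let $S_j$ be the Schur complement in $\Phi$ of the leading block of size $m_1+\dots+m_j$, bordered above and on the left with zeros to size $m\times m$. Thus $S_0=\Phi$ and $S_k=0$. Put $\Phi_j:=S_{j-1}-S_j$.

\begin{Corollary}\label{cor:triangular}
Let $\Phi$ have full normal rank and $\delta_M(\Phi)=2n$. Let $\tau$ be the least McMillan degree of a block lower triangular spectral factor of $\Phi$.
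\begin{enumerate}
\item The block lower triangular spectral factors of $\Phi$ are the joint factors of $\Phi_1,\dots,\Phi_k$. So \eqref{eq:formula} gives $\tau$, and Theorem~\ref{thm:param} gives all such factors of degree $\tau$.
\item We have $n\le\tau\le kn$. Both bounds are attained for every $n$ and all block sizes.
\item For triangular factors, that is, for $k=m$,
\[
\tau=\frac12\sum_{a\in\C\cup\{\infty\}}\ \max_{J\subseteq\{1,\dots,m\}}\delta\Big(\sum_{j\in J}\Phi_j;\,a\Big).
\]
In particular, $\Phi$ has a lower triangular minimal spectral factor if and only if $\delta(\sum_{j\in J}\Phi_j;a)\le\delta(\Phi;a)$ for all $J$ and $a$.
\end{enumerate}
\end{Corollary}

\begin{proof}
1) The matrix $\Phi$ is positive definite at almost every point of $\T$. Block Gaussian elimination shows that $\Phi_j$ is a spectral density of normal rank $m_j$ whose first $j-1$ block rows vanish. The same rows vanish in each of its spectral factors. Since $\sum_j\Phi_j=\Phi$, every joint factor is a block lower triangular factor of $\Phi$. Conversely, if such a factor has block columns $W_j$, then $S_j=\sum_{i>j}W_iW_i^*$, whence $\Phi_j=W_jW_j^*$.

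2) The lower bound is clear, and $\diag(\phi,I_{m-1})$ attains it for any scalar density $\phi$ of degree $2n$. The nonzero block of $S_j$ is the inverse of a trailing block of $\Phi\inv$, so $\delta_M(S_j)\le2n$. With $X_0:=0$ we have
\[
\Phi_X=\sum_{j=0}^{k-1}(X_{j+1}-X_j)\otimes S_j .
\]
Hence $\delta_M(\Phi_X)\le2dkn$, and Theorem~\ref{thm:degree} gives $\tau\le kn$.

For equality, take $\Phi=I+\phi\one\one\tp$ with $\phi=z^n+2+z^{-n}$. The Schur complement of its leading $l\times l$ block is $I+\frac{\phi}{1+l\phi}\one\one\tp$. So $S_0,\dots,S_{k-1}$ have degree $2n$ and pairwise disjoint sets of poles. The scalar weights $X_j=j$ give $\delta_M(\Phi_X)=2kn$, and therefore $\tau\ge kn$.

3) Each $\Phi_j$ has rank one, so $2\tau=\delta_M(\Phi_x)$ for generic $x\in\R^m$. For the same reason, each minor of $\Phi_x$ is affine in each $x_j$. It is thus a linear combination of its values at the points of $\{0,1\}^m$, with coefficients independent of $z$. Hence the maximum of $\delta(\Phi_x;a)$ over $x$ is attained on $\{0,1\}^m$. A generic $x$ attains this maximum for all $a$. The last assertion follows because $J=\{1,\dots,m\}$ gives $\Phi$.
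\end{proof}

The next two bounds are shown to be sharp by the moving-average densities
\begin{equation}\label{eq:ma}
\Phi_i=3I+z\inv R_i+zR_i\tp,\qquad R_i\in\R^{m\times m},\quad\|R_i\|\le1,
\end{equation}
for which $c=0$ and $\delta_M(\Phi_X)=\rank\sum_iX_i\otimes R_i+\rank\sum_iX_i\tp\otimes R_i$.

\begin{Corollary}\label{cor:causal}
Let $\nu_-$ be the least degree of a joint factor without poles in $\E$. It is attained by the outer factors, and $\nu\le\nu_-\le\min(k,m)\,\nu$. The constant is best possible for all $k$ and $m$.
\end{Corollary}

\begin{proof}
If $W$ has no poles in $\E$, then $Q_W=\cR^m$, so $P_W$ contains $P_-:=\cR^m+\sum_i\Phi_i\cR^m$. The outer factors $V_i$ give $P_W=P_-$, because $V_i^*\cR^m=\cR^{r_i}$. Hence $\nu_-=[P_-:\cR^m]+c$, and $\nu_-\le\sum_i\delta_M(V_i)\le k\nu$.

Let $(E,F)$ be denominators of an optimal cover, and put $g:=\det(EF)$. Every $g\Phi_i$ has entries in $\cR$, so $P_-\subseteq g\inv\cR^m$. Thus $\nu_-\le m\mu+c\le m\nu$. Finally, \eqref{eq:ma} with $R_i=e_{\min(i,m)}e_1\tp$ has $\nu=1$ and $\nu_-=\rank[R_1\mid\cdots\mid R_k]=\min(k,m)$.
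\end{proof}

\begin{Corollary}\label{cor:convex}
Suppose that every convex combination of $\Phi_1,\dots,\Phi_k$ has McMillan degree at most $2n$. Then $\nu\le2n$, and no constant smaller than $2$ works for all $k$ and $m$. If $k\le2$, or $m\le2$, or all the densities have normal rank one, then $\nu\le n$.
\end{Corollary}

\begin{proof}
Take a generic $x\in\R^k$ with positive entries. Then $\delta_M(\Phi_x)\le2n$, and the last assertion follows from Theorem~\ref{thm:degree}.

For the first assertion we use an argument of Flanders \cite{Flanders}. The map $h_x=\sum_ix_ih_{e_i}$ of Part III has maximal rank among all such combinations. So $h_{e_i}$ sends the kernel of $h_x$ into the image of $h_x$; otherwise $h_x+\varepsilon h_{e_i}$ would have larger rank for small $\varepsilon\ne0$. Therefore $(\ker h_x,\ \cR^m+\Phi_x\cR^m)$ is a cover, of size $2\delta(\Phi_x;\D)$. This gives $\nu\le2\delta(\Phi_x;\D)+c\le\delta_M(\Phi_x)\le2n$.

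For sharpness, let $k=2p+1$ and let $R_i$ in \eqref{eq:ma} be the matrix of $w\mapsto e_i\wedge w$ from $\bigwedge^p\R^k$ to $\bigwedge^{p+1}\R^k$. Scalar combinations of the $R_i$ have rank at most $n:=\binom{2p}{p}$, whereas $\sum_iX_i\otimes R_i$ is invertible for suitable $X_i$ \cite[Theorem 1.15 and Section 4]{DM-18}. Hence $\nu=\binom{2p+1}{p}=\frac{2p+1}{p+1}\,n$.
\end{proof}

\section{Numerical examples}\label{sec:example}

\emph{Intermediate factors are needed.} Let $m\ge3$ and $q:=z+z\inv$, and consider
\[
\Phi=\begin{bmatrix}I_{m-1}&q\one\\ q\one\tp&1+(m-1)q^2\end{bmatrix}.
\]
We determine its lower triangular spectral factors of least degree. The terms of Corollary~\ref{cor:triangular} are $\Phi_j=v_jv_j^*$, where $v_j=e_j+qe_m$ for $j<m$ and $v_m=e_m$. The matrix $[v_1\mid\cdots\mid v_m]$ has degree $2$, and the last entry of $\Phi$ has degree $4$. Hence $n=\tau=\nu=2$.

For $j<m$, the outer factor of $\Phi_j$ is $z\inv v_j$, the conjugate outer factor is $zv_j$, and the conjugate phase function is $z^2$. Up to sign, the minimal factors are $z\inv v_j$, $v_j$ and $zv_j$, and only $v_j$ is not extremal. Suppose that $z\inv v_j$ is chosen for $s\ge1$ indices $j<m$, and $zv_j$ for the other ones. Then $P_W/\cR^m$ has a basis formed by $z\inv e_m$ and the $s$ vectors $z^{-2}e_m+z\inv e_j$, so $\delta(W;0)=s+1$. Symmetrically, $t\ge1$ choices of $zv_j$ give $\delta(W;\infty)=t+1$. Since $s+t=m-1$, every joint factor made of extremal factors has degree at least $m$. Also $\nu_-=m$.

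Next we apply Theorem~\ref{thm:param}. No optimal cover has $Q=\cR^m$, since $\nu_->2$. The substitution $z\mapsto1/z$ fixes each $\Phi_j$, so joint factors without poles in $\D$ also have degree at least $m$, and no optimal cover has $P=\cR^m$. Thus all optimal covers have $[P:\cR^m]=1$, and by Lemma~\ref{lem:extreme} there is only one. It is the cover of $[v_1\mid\cdots\mid v_m]$, with denominators $E=F=\diag(1,\dots,1,z)$. Omitting the superscript $\cS$, we find
\[
V_j=\overline V_j=v_j,\quad T_j=1\quad(j<m),\qquad V_m=ze_m,\quad\overline V_m=z\inv e_m,\quad T_m=z^{-2}.
\]
Up to the signs of the columns, there are therefore exactly three lower triangular factors of least degree:
\[
W=\begin{bmatrix}I_{m-1}&0\\ (z+z\inv)\one\tp&z^{l}\end{bmatrix},\qquad l\in\{-1,0,1\}.
\]

The same density illustrates Theorem~\ref{thm:nested}. If the first $m-1$ rows of a factor have the least possible degree, they are constant. The block $q\one\tp$ of $\Phi$ then forces the last row to have poles at both $0$ and $\infty$.

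\emph{Matrix weights are needed.} Let $k=m=3$. Let $R_1,R_2,R_3$ be the matrices $e_je_l\tp-e_le_j\tp$ for $(j,l)=(1,2),(1,3),(2,3)$, which span the standard example in the theory of noncommutative rank \cite{FR,DM-18}. The spectral densities
\[
\Phi_i=3R_i\tp R_i+(z\inv-z)R_i
\]
have normal rank $2$. Every scalar combination has degree at most $4$, because a $3\times3$ skew-symmetric matrix is singular. Now take
\[
X_1=I_2,\qquad X_2=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad X_3=\begin{bmatrix}0&1\\1&0\end{bmatrix}.
\]
Block elimination gives $\rank\sum_iX_i\otimes R_i=4+\rank(X_2X_3-X_3X_2)=6$. So $\delta_M(\Phi_X)=12$ and $\nu\ge3$; the outer factors show that $\nu=3$. Scalar weights thus fail already for three densities of rank two in three channels.

\emph{Common invariant subspaces are needed.} In \eqref{eq:ma}, let $R_1=I$. Then $\nu=m$, and we may take $d=1$ and $X=(1,0,\dots,0)$. The smallest and largest optimal covers are $(z\cR^m,\cR^m)$ and $(\cR^m,z\inv\cR^m)$. Hence $\cX=\R^m$, $Z=0$ and $K_{11}H_i=R_i$. So $\mathscr S$ is the set of common invariant subspaces of $R_2,\dots,R_k$, which are arbitrary up to scaling.

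\section{Conclusions}

We have determined the least McMillan degree of a joint factor of finitely many rational spectral densities and parametrized the joint factors that attain it. For densities of full normal rank, this also settles the least degree of triangular and block triangular spectral factors. The results give a use to the minimal factors that lie between the extremal ones in the parametrization of \cite{BF-par}. For one process they are no smaller than the outer factor. For a sum of uncorrelated processes they can lower the order by an arbitrarily large ratio, and for a nested family of subprocesses they make simultaneous minimality possible. We have not treated the intermediate problem in which the number of unstable poles is bounded in advance; Theorem~\ref{thm:degree} and Corollary~\ref{cor:causal} give its two extreme cases.

\end{document}
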